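\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}

\title{Linked data and width of deep neural networks:\\ a proof by sliding along one coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Yang's theorem that a dimension reducing neural network no wider than its input cannot classify a link pair of nonzero degree. We perturb the network into a homeomorphism followed by a projection, and slide one class away along a discarded coordinate. No invariant is followed through the layers, and the assumption on the degree turns out to be unnecessary.
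\end{abstract}

\section{Introduction}

A deep neural network (DNN) that reduces the dimension of labelled data should keep different labels apart. Whether it can do so depends on its width and on the position of the data in the input space. This leads to the following question. Which pairs of compact sets in $\R^n$ cannot be kept apart by any network of width at most $n$, however deep?

Throughout, $1\le m<n$, and the activation is a continuous function $\mu:\R\to\R$, applied to vectors coordinate by coordinate. A \emph{narrow DNN} is a map
\[
N=F_\ell\circ\cdots\circ F_1:\R^n\to\R^m,\qquad F_i(x)=\mu(W_ix+b_i),
\]
all of whose layers have dimension at most $n$. It \emph{classifies} two sets $A$ and $B$ if $N(A)\cap N(B)=\emptyset$. We prove the two results below, whose terms are recalled in Sections~\ref{s:link} and~\ref{s:group}. In both, $\mu$ is assumed to be monotone, or group homotopic to a homeomorphism onto its image.

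\medskip
\textbf{Result 1} No narrow DNN classifies a link pair of compact sets in $\R^n$.

\medskip
For link pairs of nonzero degree this is the main theorem of Yang \cite[Theorem 5.1]{yang}. The same argument gives his approximation theorem \cite[Theorem 5.2]{yang}, earlier forms of which are due to Hanin and Sellke \cite{hs} and Johnson \cite{johnson}.

\medskip
\textbf{Result 2} For each $\delta>0$, some continuous function on the unit ball of $\R^n$ has uniform distance at least $\delta$ from every real-valued narrow DNN.

\medskip
Yang's proof follows the linking degree through the network. So does the later proof of Ren and Lim \cite[Theorems 3.7 and 4.7]{rl}, for linked manifolds and monotone activations. Besides degree theory, each needs three facts: an invertible affine layer keeps the degree nonzero; an activation does so too, unless the classes collide; and a rank-deficient layer forces a collision. Our proof uses none of the three, and it treats all layers alike. For a monotone activation it needs only continuity and compactness. The one topological input, that a sphere is not contractible, serves only to show that Yang's hypothesis implies monotonicity. For ReLU, leaky ReLU, ELU and the sigmoids that step can be skipped.

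The ingredients are not new. Olah \cite{olah} pointed out that nonsingular layers are homeomorphisms and so cannot undo a link. Johnson \cite{johnson} approximated narrow networks by nonsingular ones to show that their level sets are unbounded, and the explicit perturbation we use appears, with an extra smoothing, in Chu and Weinkove \cite[Lemma 5.1]{cw}. It is also familiar from knot theory that two curves with disjoint projections can be pulled apart. What we add is the observation that this last move, made once in the coordinates given by the whole perturbed network, proves the theorem.

Section~\ref{s:link} fixes the notion of a link pair, and Section~\ref{s:group} deals with the hypothesis on the activation. Section~\ref{s:slide} contains the main argument. The two results are read off in Section~\ref{s:app}.

\section{Linked and unlinked compact sets}\label{s:link}

Let $A,B\subset\R^n$ be disjoint nonempty compact sets. (Embedded compact spaces are identified with their images.) We use Definition 2.1 of \cite{yang}.

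\begin{definition}\label{d:link}
The sets $A$ and $B$ are unlinked if there are disjoint sets $D_1,D_2\subset\R^n$, each homeomorphic to the unit $n$-ball, such that $B\subset D_2$ and the inclusion of $A$ is homotopic within $\R^n\setminus B$ to a map into $D_1$. Otherwise they form a link pair.
\end{definition}

\begin{remark}\label{r:degree}\rm
If $A$ and $B$ are unlinked, we can continue the homotopy by contracting $D_1$ and $D_2$ within themselves. This deforms $A$ and $B$ to two distinct points without their ever meeting. Hence they are also unlinked in the sense of \cite[Definitions 2.2 and 2.3]{yang}, where both sets may move. Moreover the map
\[
A\times B\to S^{n-1},\qquad (a,b)\mapsto\frac{a-b}{\|a-b\|},
\]
is homotopic to a constant, so its degree, called the degree of the pair, is zero whenever it is defined. Thus a pair that is linked in any of the senses of \cite{yang}, or that has nonzero degree, is a link pair in the sense of Definition~\ref{d:link}.
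\end{remark}

\section{Group homotopy and monotonicity}\label{s:group}

The hypothesis on the activation in \cite{yang} is the following.

\begin{definition}\label{d:group}
The activation $\mu$ is group homotopic to a homeomorphism onto its image if, for some $k\ge1$, there is a homotopy $H_t:\R^k\to\R^k$ between such a homeomorphism $F$ and $\mu:\R^k\to\R^k$ that satisfies $H_{s+t}=H_s\circ H_t$ whenever $s,t\ge0$ and $s+t\le1$.
\end{definition}

The maps $H_t$ need not act coordinate by coordinate.

\begin{lemma}\label{l:mono}
Such an activation is nondecreasing or nonincreasing.
\end{lemma}

\begin{proof}
We have $F\circ H_0=F$, at whichever end of the homotopy $F$ lies, so $H_0=\id$. Thus either $\mu=\id$, and we are done, or $\mu=H_1=H_{1-t}\circ H_t$ for all $t$.

Suppose $\mu$ is not monotone. Then on some interval $[\alpha,\beta]$ its maximum or its minimum is attained at neither endpoint. Say it is the maximum, attained at $\gamma$; for the minimum, replace $C$ by $-C$ below. Put $Q=[\alpha,\beta]^k$ and $c=(\gamma,\dots,\gamma)$. For $x\in\partial Q$, the vector $\mu(x)-\mu(c)$ lies in the convex set
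\[
C=(-\infty,0]^k\setminus\{0\}.
\]
In particular $\mu(x)\ne\mu(c)$, and therefore $H_t(x)\neq H_t(c)$ for all $t$. So $H_t(x)-H_t(c)$ deforms the map $x\mapsto x-c$ on $\partial Q$, within $\R^k\setminus\{0\}$, to a map into $C$, which is homotopic in $C$ to a constant. But $x\mapsto(x-c)/\|x-c\|$ is a homeomorphism of $\partial Q$ onto $S^{k-1}$, and $S^{k-1}$ is not contractible \cite[Corollary 2.14]{hatcher}. (For $k=1$ this is the intermediate value theorem.)
\end{proof}

\begin{remark}\rm
The lemma does not depend on the group law forcing $H_0=\id$. Let $H_0=F$ be any continuous injection and $H_1=\mu$, and assume only the property used in \cite{yang}: $H_t(x)=H_t(y)$ implies $\mu(x)=\mu(y)$. For nonmonotone $\mu$, the same proof, after moving $\partial Q$ radially to the unit sphere about $c$, makes $u\mapsto F(c+u)-F(c)$ a null-homotopic map $S^{k-1}\to\R^k\setminus\{0\}$. The homotopy $F(c+u)-F(c-tu)$ joins it to an odd map. By Borsuk's theorem no odd map between these spaces is null-homotopic \cite[Proposition 2B.6]{hatcher}.
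\end{remark}

\section{Unlinking of compact sets classified by a narrow network}\label{s:slide}

Let $P:\R^n\to\R^m$ be the projection onto the first $m$ coordinates, and let $e=(0,\dots,0,1)\in\R^n$. Since $m<n$, we have $Pe=0$.

\begin{theorem}\label{t:slide}
Suppose a narrow DNN $N$ with monotone activation classifies the compact sets $A,B\subset\R^n$. Then there is a homeomorphism $\Phi$ of $\R^n$ onto itself such that the flow
\[
h_t(x)=\Phi^{-1}\bigl(\Phi(x)+te\bigr)
\]
satisfies $h_t(A)\cap B=\emptyset$ for all $t\in\R$. Consequently $A$ and $B$ are unlinked.
\end{theorem}

\begin{proof}
We may assume that $\mu$ is nondecreasing, since otherwise we can replace $\mu(s)$ by $\mu(-s)$ and change the signs of all $W_i$ and $b_i$.

\emph{Perturb.} Pad each $W_i$ with zeros to an $n\times n$ matrix, and each $b_i$ to a vector in $\R^n$. Now replace each $W_i$ by $W_i+\varepsilon I$ and $\mu(s)$ by $\mu(s)+\varepsilon s$, and call the resulting network $\Phi_\varepsilon:\R^n\to\R^n$. For $\varepsilon=0$ the added coordinates have zero weight, so $P\Phi_0=N$.

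For all small $\varepsilon>0$, the map $\Phi_\varepsilon$ is a homeomorphism onto $\R^n$. Indeed, $W_i+\varepsilon I$ is singular for only finitely many $\varepsilon$, and $\mu(s)+\varepsilon s$ is continuous, strictly increasing and unbounded in both directions. Also, the continuous function $(\varepsilon,a,b)\mapsto\|P\Phi_\varepsilon(a)-P\Phi_\varepsilon(b)\|$ is positive on the compact set $\{0\}\times A\times B$, so it stays positive on $A\times B$ for small $\varepsilon$. We can therefore fix a homeomorphism $\Phi=\Phi_\varepsilon$ with
\begin{equation}\label{e:disjoint}
P\Phi(A)\cap P\Phi(B)=\emptyset.
\end{equation}

\emph{Slide.} Since $Pe=0$, we have $P\Phi(h_t(x))=P\Phi(x)$. By \eqref{e:disjoint}, $h_t(A)$ never meets $B$. Take a ball $D$ containing $A\cup B$ and a number $T>\operatorname{diam}\Phi(D)$. Then $\Phi(D)+Te$ misses $\Phi(D)$, so $h_T(D)$ misses $D$. The homotopy $h_t|_A$, $0\le t\le T$, satisfies Definition~\ref{d:link} with $D_1=h_T(D)$ and $D_2=D$.
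\end{proof}

\section{Applications to classification and approximation}\label{s:app}

In this section $\mu$ is monotone, or group homotopic to a homeomorphism onto its image. We begin with Result 1.

\begin{theorem}\label{t:main}
Let $A,B\subset\R^n$ be a link pair, for instance a pair of nonzero degree. Then $N(A)\cap N(B)\neq\emptyset$ for every DNN $N:\R^n\to\R^m$, $m<n$, with activation $\mu$, width at most $n$ and arbitrary depth.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:mono}, $\mu$ is monotone. If $N(A)$ and $N(B)$ were disjoint, $A$ and $B$ would be unlinked by Theorem~\ref{t:slide}. Pairs of nonzero degree are covered by Remark~\ref{r:degree}.
\end{proof}

\begin{remark}\rm
The proof of Theorem~\ref{t:slide} also works when each neuron has its own continuous monotone activation, with signs changed neuron by neuron. In particular the last layer may be affine. So for $n\ge2$ such a network $\R^n\to\R^n$ of width $n$ cannot make a link pair linearly separable, because we could append the separating functional as a last layer. This recovers \cite[Theorem 4.7]{rl}.
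\end{remark}

\begin{remark}\rm
The proof also applies to links that the degree does not detect. By \eqref{e:disjoint} there is a continuous $u:\R^m\to[0,1]$ equal to $1$ on $P\Phi(A)$ and to $0$ on $P\Phi(B)$. Following $\Phi$ by the shear $y\mapsto y+Tu(Py)e$ gives a homeomorphism of $\R^n$ that puts $A$ and $B$ on opposite sides of a hyperplane. Hence no narrow DNN classifies the two components of a non-split link in $\R^3$. An example is the Whitehead link, whose linking number is zero \cite{rolfsen}. Ren and Lim \cite{rl} announce a companion paper on finer link invariants, and we claim no priority for this example.
\end{remark}

Result 2 follows by sliding a single point.

\begin{corollary}
Let $n>1$, $\delta>0$ and $f(x)=2\delta\|x\|$. For every narrow DNN $N:\R^n\to\R$ with activation $\mu$, there is a point $x$ with $\|x\|\le1$ and $|N(x)-f(x)|\ge\delta$.
\end{corollary}

\begin{proof}
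Otherwise $N(0)<\delta<N(x)$ for all $x\in S^{n-1}$, so $N$ classifies $\{0\}$ and $S^{n-1}$. Lemma~\ref{l:mono} and Theorem~\ref{t:slide} then give a path $h_t(0)$, $t\ge0$, that starts at the origin and never meets $S^{n-1}$. It is unbounded, because its image under $\Phi$ is a ray. This contradicts the intermediate value theorem.
\end{proof}

\section{A summary}

Up to an arbitrarily small error on the data, the outputs of a narrow DNN with monotone activation are $m$ of the $n$ coordinates of a global coordinate system on $\R^n$. If they distinguish two compact sets, any remaining coordinate is free to carry one set away from the other. This gives both the classification and the approximation theorem of \cite{yang}, and it gives the former for every link pair, whatever its degree.

\end{document}
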